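\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Hin}{\calH_{\mathrm{in}}}
\newcommand{\Hout}{\calH_{\mathrm{out}}}
\newcommand{\Hanc}{\calH_{\mathrm{anc}}}
\newcommand{\Href}{\calH_{\mathrm{ref}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle#1|}
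\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Quantum channel tomography in weaker norms:\\
lower and upper bounds for every reference dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum channel with input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$ takes $\Theta(rd_1d_2/\eps^2)$ queries to learn in diamond norm whenever $rd_2>d_1$. We strengthen this lower bound by asking less of the learner: its estimate need only be accurate on inputs entangled with a $k$-dimensional reference system. For every $k$ we prove the lower bound
\[\Omega(d_1D_k/\eps^2),\qquad D_k=\min\big\{rd_2,\ kd_2^2+d_1\min\{k,d_2\}\big\},\]
and a matching upper bound for $\eps\le\sqrt{D_k/(rd_2)}$. At every error below a universal constant, the full bound $\Omega(rd_1d_2/\eps^2)$ survives if and only if $D_k=\Omega(rd_2)$. In particular it holds with $k=\lceil r/d_2\rceil$, and it holds with no reference system if $r=O(d_2)$ or $rd_2=O(d_1)$. In contrast, an arbitrary $d$-dimensional channel can be learned in induced trace norm from $O(d^3/\eps^2+d^{3.5}/\eps)$ queries, and the first term is optimal.
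\end{abstract}

\section{Introduction}

In \textit{quantum channel tomography}, an algorithm queries an unknown channel $\calE$ and returns a classical description of a channel close to it. We assume that $\calE$ has input dimension $d_1$, output dimension $d_2\ge2$ and Kraus rank at most $r$, where $d_1/d_2\le r\le d_1d_2$. The number of queries depends on these parameters, on the error $\eps$, and on the norm in which the error is measured. This paper concerns the dependence on the norm.

Two special cases were understood first. States ($d_1=1$) need $\Theta(rd_2/\eps^2)$ copies \cite{OW16,HHJ17,SSW25}, and $d$-dimensional unitaries need $\Theta(d^2/\eps)$ queries \cite{HKOT23}. For general channels in diamond norm, the upper bound $O(rd_1d_2/\eps^2)$ is due to Mele and Bittel \cite{MB25} and to Chen, Yu and Zhang \cite{CYZ25}. Following \cite{GMZ25,OG26}, Chen, Zhang and Yu \cite{CZY26} proved the matching lower bound for $rd_2\ge2d_1$. It was extended to $rd_2\ge(1+\Omega(1))d_1$, and to the Choi trace norm, in \cite{CGO26}. Chen and Oufkir \cite{CO26a} then proved the diamond norm bound for all $rd_2>d_1$ and settled the Choi trace norm. At the boundary $rd_2=d_1$ the complexity is $\Theta(d_1^2/\eps)$ \cite{CGO26,HLY26}. The dependence on the failure probability is treated in \cite{SH26}.

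Both of these norms test the estimate on inputs entangled with a reference system as large as the input. For many purposes it is enough to predict the output on unentangled or slightly entangled inputs. For $1\le k\le d_1$, the corresponding norm is
\[\|\Psi\|_{(k)}\coloneqq\max\big\{\|(\Psi\otimes\mathrm{id}_k)(\rho)\|_1:\ \rho\text{ is a state on }\CC^{d_1}\otimes\CC^k\big\}.\]
It increases from the induced trace norm at $k=1$ to the diamond norm at $k=d_1$. A lower bound thus becomes stronger as $k$ decreases. We determine how small $k$ can be before the bound $\Omega(rd_1d_2/\eps^2)$ fails, and we find the bound that replaces it.

\subsection{Main results}

Let $Q_k$ be the least number of queries with which a sequential algorithm, for every $\calE$ as above, outputs $\widehat\calE$ with $\|\widehat\calE-\calE\|_{(k)}\le\eps$ with probability at least $2/3$. The parameter $k$ enters only the error criterion: the algorithm may use any amount of entanglement. Throughout, $\eps$ is at most a small universal constant, and all implied constants are universal. Put
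\[D_k\coloneqq\min\big\{rd_2,\ kd_2^2+d_1\min\{k,d_2\}\big\}.\]

\begin{theorem}[Lower bound, Theorem~\ref{thm:lower} restated]\label{thm:main}
If $rd_2>d_1$, then for every $1\le k\le d_1$,
\[Q_k=\Omega(d_1D_k/\eps^2).\]
The bound also holds for algorithms with indefinite causal order.
\end{theorem}

The case $k=d_1$ is the diamond norm bound of \cite{CZY26,CGO26,CO26a}. Theorem~\ref{thm:main} gives the same bound $\Omega(rd_1d_2/\eps^2)$ as soon as $k\ge r/d_2$. When $rd_2=O(d_1)$, which includes the near-boundary regime of \cite{CO26a}, it gives that bound for $k=1$. The next theorem shows that $D_k$ cannot be replaced by a quantity of larger order.

\begin{theorem}[Upper bound, Theorem~\ref{thm:upper} restated]\label{thm:main2}
For every $1\le k\le d_1$, an algorithm with parallel queries achieves
\[Q_k=O\bigg(\frac{d_1D_k}{\eps^2}+\frac{d_1\sqrt{rd_2D_k}}{\eps}\bigg).\]
\end{theorem}

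With $x=D_k/(rd_2)$, the two theorems place the ratio of $Q_k$ to $rd_1d_2/\eps^2$ between $\Omega(x)$ and $O(x+\eps\sqrt x)$. This has two consequences.

\begin{corollary}[Optimality]\label{cor:opt}
Suppose $rd_2>d_1$.
\begin{enumerate}
\item Regardless of $\eps$, we have $Q_k=\Theta(rd_1d_2/\eps^2)$ if and only if $D_k=\Omega(rd_2)$, that is,
\[\max\Big\{\frac{kd_2}{r},\ \min\Big\{\frac{d_1}{r},\frac{kd_1}{rd_2}\Big\}\Big\}=\Omega(1).\]
\item If $\eps=O(\sqrt{D_k/(rd_2)})$, then $Q_k=\Theta(d_1D_k/\eps^2)$.
\end{enumerate}
\end{corollary}

At the boundary $rd_2=d_1$ the reference system makes no difference: $Q_k=\Theta(d_1^2/\eps)$ for every $k$ (Appendix~\ref{app}). For equal dimensions we obtain the following; see also Table~\ref{tab}.

\begin{corollary}[$d$-dimensional channels]
If $d_1=d_2=d$, $r\ge2$ and $\eps\le\sqrt{kd/r}$, then
\[Q_k=\Theta\big(d^2\min\{r,kd\}/\eps^2\big).\]
In particular, with no rank promise and $\eps\le d^{-1/2}$, the induced trace norm costs $\Theta(d^3/\eps^2)$ queries, a factor $d$ less than the diamond norm.
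\end{corollary}

In the regime of \cite{CZY26}, the maximum over inputs can also be weakened to an average.

\begin{theorem}[Average-case inputs]\label{thm:avg}
Suppose $rd_2\ge2d_1$ and $r/d_2\le k\le d_1$. Let $\mu$ be any distribution on maximally entangled states in $\CC^{d_1}\otimes\CC^k$ whose mean input marginal is $I/d_1$. Achieving $\E_{\psi\sim\mu}\|((\widehat\calE-\calE)\otimes\mathrm{id}_k)(\psi)\|_1\le\eps$ with probability $2/3$ requires $\Omega(rd_1d_2/\eps^2)$ queries.
\end{theorem}

For $k=d_1$ this is the Choi trace norm bound of \cite{CGO26} in this regime. For $r\le d_2$ we may take $k=1$. Predicting the output on a random pure input is then as hard as diamond norm tomography.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|}
\hline
Reference dimension & Lower bound & Upper bound\\ \hline
$k\ge\min\{d,4r\}$ & $\Omega(rd^2/\eps^2)$ \cite{CZY26,Wat08} & $O(rd^2/\eps^2)$ \cite{MB25,CYZ25}\\ \hline
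$k\ge r/d$ & $\Omega(rd^2/\eps^2)$ \textbf{This work} & $O(rd^2/\eps^2)$ \cite{MB25,CYZ25}\\ \hline
$k<r/d$ & $\Omega(kd^3/\eps^2)$ \textbf{This work} & $O(kd^3/\eps^2+\sqrt{krd^5}/\eps)$ \textbf{This work}\\ \hline
\end{tabular}
\caption{Bounds on $Q_k$ for $d_1=d_2=d$ and $r\ge2$.}\label{tab}
\end{table}

\subsection{Related work}

The norms $\|\cdot\|_{(k)}$ are standard in channel discrimination \cite{Wat08,PW17}. On a difference of two channels of Kraus rank at most $r$, they equal the diamond norm once $k\ge4r$; see Watrous \cite{Wat08}, who credits Timoney. This transfers the known lower bounds to $k\ge\min\{d_1,4r\}$. Lancien and Winter \cite{LW24} showed that every channel is close in induced trace norm to one of small Kraus rank, which suggests that learning in this norm can be cheaper.

The closest lower bounds are \cite{CZY26,CGO26,CO26a}, which combine packing nets with operator inequalities for combs. As in \cite{CZY26}, our $1/\eps^2$ scaling comes from perturbations orthogonal to the image of a Stinespring isometry. Chen and Oufkir \cite{CO26a} isolate the motion of the image by a random input unitary. We instead use a diffusion that is orthogonal to the image at every instant, which treats all $rd_2>d_1$ in one argument. It is a variant of the van Trees method \cite{GL95}, with Fisher information controlling the speed of a heat flow as in \cite{OV00}. Linear growth of Fisher information under an orthogonality condition is familiar from metrology \cite{FI08}; see \cite{WLP26,HO26} for indefinite causal order and \cite{CO26b} for Fisher information in incoherent channel tomography. A bound $\Omega(rd_1d_2)$ at constant error for indefinite causal order appears in \cite{MB25}. The fourth-moment step in Lemma~\ref{lem:I} follows \cite{OG26}.

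Our algorithm is essentially known. It is the debiased estimator of \cite{GPS24,PSTW25}, built from random purification \cite{TWZ25} and Hayashi's measurement \cite{Hay98}, and applied to Choi states as in \cite{MB25}. The new part is its analysis in Lemma~\ref{lem:width}. That lemma adds mean-zero noise to the arguments of a multilinear form, a device from PAC-Bayesian bounds \cite{CG17,Zhi24}, and uses Talagrand's transportation inequality \cite{Tal96}.

\subsection{Discussion}

Our bounds determine the coefficient of $1/\eps^2$ up to a constant for all $d_1,d_2,r,k$ with $rd_2>d_1$. They do not match when $D_k=o(rd_2)$ and $\eps\gg\sqrt{D_k/(rd_2)}$. For example, learning an arbitrary $d$-dimensional channel to constant error in induced trace norm takes between $\Omega(d^3)$ and $O(d^{3.5})$ queries. We leave open whether the second term of Theorem~\ref{thm:main2} can be removed.

\section{Preliminaries}

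\subsection{Notation}
The operator, Frobenius and trace norms of a matrix are $\|X\|$, $\|X\|_F$ and $\|X\|_1$. We write $\kett X=\sum_{ij}X_{ij}\ket i\ket j$, and $\sqsubseteq$ for the L\"owner order. A \textit{Gaussian} matrix or vector has independent standard complex Gaussian entries, with $\E|G_{ij}|^2=1$. The letters $c,C$ denote positive universal constants that may change from line to line, and $c_\kappa,C_\kappa$ may also depend on $\kappa$.

\subsection{Quantum channels and norms}
Let $\Hin=\CC^{d_1}$, $\Hout=\CC^{d_2}$, $\Hanc=\CC^r$, $\Href=\CC^k$ and $D=rd_2$. For $X,Y:\Hin\to\Hout\otimes\Hanc$, put
\[\Phi_{X,Y}(\rho)\coloneqq\tr_{\mathrm{anc}}(X\rho Y^\dag),\qquad\Phi_X\coloneqq\Phi_{X,X}.\]
The channels of Kraus rank at most $r$ are the maps $\Phi_V$ with $V$ an isometry. For a linear map $\Psi$ and $A,B\in\CC^{d_1\times k}$, put $\Psi[A,B]\coloneqq(\Psi\otimes\mathrm{id}_k)(\kett A\bbra B)$. Then
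\begin{equation}\label{eq:basic}
\Phi_{X,Y}[A,B]=\tr_{\mathrm{anc}}\kett{XA}\bbra{YB},\qquad\|\Phi_{X,Y}[A,B]\|_1\le\|XA\|_F\|YB\|_F.
\end{equation}
Let $\tn\Psi$ be the maximum of $\|\Psi[A,B]\|_1$ over $\|A\|_F,\|B\|_F\le1$. Splitting $\kett A\bbra B$ into its Hermitian and anti-Hermitian parts gives
\begin{equation}\label{eq:equiv}
\|\Psi\|_{(k)}\le\tn\Psi\le2\|\Psi\|_{(k)}.
\end{equation}

\subsection{Quantum testers}
The Choi operator of $\calE$ is $C_\calE=(\calE\otimes\mathrm{id})(\kett I\bbra I)$. An $n$-query \textit{general tester} is a family of positive semidefinite operators $T_y$ whose sum $T$ satisfies $\tr(T(C_{\calE_1}\otimes\dots\otimes C_{\calE_n}))=1$ for all channels $\calE_1,\dots,\calE_n$. On the channel $\calE$ it outputs $y$ with probability $\tr(T_yC_\calE^{\otimes n})$. This model contains all sequential algorithms and all strategies with indefinite causal order \cite{CDP09,BMQ22}. A tester for $\Phi_V$ becomes a tester for the isometry channel $V(\cdot)V^\dag$ by discarding $\Hanc$.

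An operator whose partial trace over the output is $zI$ is a linear combination of Choi operators, with coefficients summing to $z$. Indeed, its Hermitian and anti-Hermitian parts can be treated separately, and a Hermitian such operator becomes a multiple of a Choi operator after adding a large multiple of $I$. By multilinearity,
\begin{equation}\label{eq:multi}
\tr\big(T(X_1\otimes\dots\otimes X_n)\big)=z_1\cdots z_n\quad\text{if each $X_i$ has output partial trace $z_iI$.}
\end{equation}

\section{Hardness of estimating isometries}\label{sec:hard}

\subsection{Hard instance}
Suppose $D>d_1$, and put $p=D-d_1$ and $m=\min\{p,d_1\}$, so that $pd_1\le mD$. Let $\calM$ be the manifold of isometries $\Hin\to\Hout\otimes\Hanc$, with inner product $\re\tr(X^\dag Y)$ and unitarily invariant probability measure $dV$.

A matrix $Z$ is \textit{horizontal} at $V\in\calM$ if $V^\dag Z=0$. Horizontal matrices are tangent to $\calM$, and the projection onto them is left multiplication by $P_V=I-VV^\dag$. We write $\nabla$ for the horizontal part of the gradient. For a Gaussian matrix $G$, define
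\[\Lambda_V(G)\coloneqq\Phi_{P_VG,V}+\Phi_{V,P_VG}.\]
This is the derivative of $\Phi_V$ in a random horizontal direction.

\begin{definition}\label{def:hard}
Let $\kappa\in(0,1]$. A seminorm $N$ on linear maps $\mathcal L(\Hin)\to\mathcal L(\Hout)$ is \emph{$\kappa$-hard} if:
\begin{enumerate}
\item[(a)] $N(\Phi_{X,Y})\le|X|_m|Y|_m$ for all $X,Y$, where $|X|_m\coloneqq\min\{\|X\|,\|X\|_F/\sqrt m\}$;
\item[(b)] the function $w(V)\coloneqq\E N(\Lambda_V(G))$ satisfies $w(V_*)\ge\kappa\sqrt D$ for some $V_*\in\calM$.
\end{enumerate}
\end{definition}

We will draw the unknown isometry $V$ near $V_*$ and compare it with a perturbed copy $V_t$. Let $W_t$ be a $D\times d_1$ matrix of independent complex Brownian motions with $\E|(W_t)_{ij}|^2=t$. Define $V_t$ by $V_0=V$ and
\begin{equation}\label{eq:sde}
dV_t=P_{V_t}\circ dW_t=P_{V_t}\,dW_t-\tfrac p2V_t\,dt.
\end{equation}
The first (Stratonovich) form shows that $V_t$ stays in $\calM$. The second (It\^o) form follows from $dW^\dag P_V\,dW=pI\,dt$. We write $\mathsf H_tg(V)=\E g(V_t)$.

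\subsection{Hardness of the estimation problem}

\begin{theorem}\label{thm:hard}
Let $N$ be $\kappa$-hard and $\eps\le c_\kappa$. Suppose that for every $V\in\calM$, a general tester with $n$ queries to $V$ outputs $\Psi$ such that $N(\Phi_V-\Psi)\le\eps$ with probability at least $2/3$. Then $n\ge c_\kappa d_1D/\eps^2$.
\end{theorem}

\begin{proof}
Rounding the output to the nearest point of a finite $\eps$-net of $\{\Phi_V\}$ gives error at most $3\eps$. After renaming $\eps$, we may thus assume that there are finitely many outputs $\Psi_y$, with probabilities $q_y(V)$.

Let $\pi$ be the density from Lemma~\ref{lem:prior}. Draw $V\sim\pi$. Given $V$, draw the output $Y$ of the tester and, independently, the diffusion $V_t$. Take $t=L^2\eps^2/D$. By Lemmas~\ref{lem:prior} and~\ref{lem:move}, with probability at least $0.97$,
\begin{equation}\label{eq:far}
N(\Phi_{V_t}-\Phi_V)\ge c\kappa L\eps-CL^2\eps^2\ge11\eps,
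\end{equation}
where we first fix $L$ large in terms of $\kappa$ and then take $\eps$ small.

Define $g_y(V)=\min\{N(\Phi_V-\Psi_y),10\eps\}$. Since $\Phi_V-\Phi_{V'}=\Phi_{V-V',V}+\Phi_{V',V-V'}$, condition (a) shows that $g_y$ is $(2/\sqrt m)$-Lipschitz in Frobenius norm. The guarantee of the tester gives $\E g_Y(V)\le\eps+10\eps/3$. If the tester succeeds and \eqref{eq:far} holds, then $g_Y(V_t)=10\eps$. These two events are independent given $V$, so $\E g_Y(V_t)\ge10\eps\cdot\frac23\cdot0.97$. Therefore
\begin{align*}
2\eps\le\E g_Y(V_t)-\E g_Y(V)&=\sum_y\int\pi q_y\,(\mathsf H_tg_y-g_y)\,dV\\
&\le\frac{2t}{\sqrt m}\sum_y\int\|\nabla(\pi q_y)\|_F\,dV\\
&\le\frac{2L^2\eps^2}{D\sqrt m}\Big(\sqrt{8np}+C_\kappa D\sqrt m\Big).
\end{align*}
The second line is Lemma~\ref{lem:flow}. The third uses the product rule with Lemmas~\ref{lem:fisher} and~\ref{lem:prior}. For small $\eps$ the last summand contributes at most $\eps$. Hence $n\ge c_\kappa D^2m/(p\eps^2)\ge c_\kappa d_1D/\eps^2$.
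\end{proof}

\subsection{Technical lemmas}
Fix $V$ and an orthonormal basis $f_1,\dots,f_p$ of the image of $P_V$. The matrices $\ket{f_s}\bra j$ and $\mathrm i\ket{f_s}\bra j$ form a real orthonormal basis $\{Z_a\}$ of the horizontal space, and $\sum_aZ_a^\dag Z_a=2pI$.

\begin{lemma}\label{lem:fisher}
The outcome probabilities of an $n$-query general tester satisfy $\sum_y\|\nabla q_y(V)\|_F\le\sqrt{8np}$.
\end{lemma}
\begin{proof}
The derivative of $\kett V^{\otimes n}$ along $Z_a$ is $\ket{\chi_a}=\sum_{i=1}^n\kett V^{\otimes(i-1)}\kett{Z_a}\kett V^{\otimes(n-i)}$. Since $q_y=\bbra V^{\otimes n}T_y\kett V^{\otimes n}$, the Cauchy--Schwarz inequality gives $\|\nabla q_y\|_F^2\le4q_y\sum_a\bra{\chi_a}T_y\ket{\chi_a}$. A second application gives
\[\Big(\sum_y\|\nabla q_y\|_F\Big)^2\le4\tr\Big(T\sum_a\ket{\chi_a}\bra{\chi_a}\Big).\]
Expand the right side and apply \eqref{eq:multi}. The terms with $Z_a$ in two different positions vanish, because $\kett{Z_a}\bbra V$ and its adjoint have output partial trace zero. Each of the $n$ remaining terms equals $2p$, because $\sum_a\kett{Z_a}\bbra{Z_a}$ has output partial trace $2pI$.
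\end{proof}

\begin{lemma}\label{lem:prior}
If $N$ is $\kappa$-hard, there is a smooth probability density $\pi$ on $\calM$ such that $\Pr_{V\sim\pi}[w(V)\ge\kappa\sqrt D/2]\ge0.99$ and $\int\|\nabla\pi\|_F\,dV\le C_\kappa D\sqrt m$.
\end{lemma}
\begin{proof}
Let $\sigma=\eta/\sqrt D$ with $\eta\le1$. Let $\pi$ be the law of the isometry $V$ in the polar decomposition $V_*+\sigma G=VS$. Then $\|S-I\|\le\sigma\|G\|$, so $\|V-V_*\|\le2\sigma\|G\|$. By Fact~\ref{fact:gauss}, $\E\|V-V_*\|\le C\eta$ and $\E\|S\|\le C$. Condition (a) and $\|P_V-P_{V_*}\|\le2\|V-V_*\|$ give
\[|w(V)-w(V_*)|\le C\sqrt D\,\|V-V_*\|.\]
The first claim follows from Markov's inequality with $\eta=c\kappa$.

In polar coordinates, Lebesgue measure is the product of $dV$ and a measure in $S$. Hence $\pi(V)=\int\exp(2\sigma^{-2}\re\tr(V_*^\dag VS))\,\nu(dS)$, where $\nu$ has Gaussian tails and does not depend on $V$. Differentiating gives
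\[\nabla\log\pi(V)=2\sigma^{-2}P_VV_*\E[S\mid V].\]
The matrix $P_VV_*$ is a contraction of rank at most $m$. So $\int\|\nabla\pi\|_F\,dV\le2\sigma^{-2}\sqrt m\,\E\|S\|\le C_\kappa D\sqrt m$.
\end{proof}

\begin{lemma}\label{lem:flow}
If $f:\calM\to\mathbb R$ is smooth and $g:\calM\to\mathbb R$ is $b$-Lipschitz in Frobenius norm, then $\int f(\mathsf H_tg-g)\,dV\le bt\int\|\nabla f\|_F\,dV$.
\end{lemma}
\begin{proof}
By convolving over the unitary group $\mathbb U_D$, we may assume that $g$ is smooth. For horizontal $Z$, the matrix $J_Z=ZV^\dag-VZ^\dag$ is anti-Hermitian and satisfies
\[J_ZV=Z,\qquad J_Z^2V=-VZ^\dag Z,\qquad\|J_Z\|_F=\sqrt2\|Z\|_F.\]
It\^o's formula and $\sum_aJ_{Z_a}^2V=-2pV$ show that the generator of \eqref{eq:sde} is $\Delta/4$, where
\[\Delta u(V)=\sum_a\frac{d^2}{ds^2}\Big|_{s=0}u(e^{sJ_{Z_a}}V).\]

We claim that
\begin{equation}\label{eq:parts}
\int f\,\Delta u\,dV=-\int\langle\nabla f,\nabla u\rangle\,dV.
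\end{equation}
Let $\mathsf X_i$ be the vector fields $V\mapsto H_iV$, for an orthonormal basis $\{H_i\}$ of the anti-Hermitian $D\times D$ matrices. Let $\mathsf Y_j$ be the vector fields $V\mapsto Vh_j$, for such a basis $\{h_j\}$ in dimension $d_1$. The sums $\sum_i\mathsf X_i^2u$ and $\sum_i(\mathsf X_if)(\mathsf X_iu)$ do not depend on the basis. At a given $V$, evaluate them in the basis consisting of the $J_{Z_a}/\sqrt2$, the $Vh_jV^\dag$, and matrices supported on the image of $P_V$. The last kind annihilate $V$, so
\[\tfrac12\Delta u=\sum_i\mathsf X_i^2u-\sum_j\mathsf Y_j^2u,\qquad\tfrac12\langle\nabla f,\nabla u\rangle=\sum_i(\mathsf X_if)(\mathsf X_iu)-\sum_j(\mathsf Y_jf)(\mathsf Y_ju).\]
All these vector fields preserve $dV$, so integration by parts proves \eqref{eq:parts}.

For $U\in\mathbb U_D$, the process $UV_s$ has the law of the diffusion started at $UV$. Hence $|\mathsf H_sg(UV)-\mathsf H_sg(V)|\le b\|U-I\|_F$. Taking $U=e^{\delta J_Z}$ with $\delta\to0$ gives $\|\nabla\mathsf H_sg\|_F\le\sqrt2\,b$. The lemma now follows from $\mathsf H_tg-g=\frac14\int_0^t\Delta\mathsf H_sg\,ds$ and \eqref{eq:parts}.
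\end{proof}

\begin{lemma}\label{lem:move}
Suppose $N$ satisfies (a) and $tD\le1$. For every $V$, with probability at least $0.98$,
\[N(\Phi_{V_t}-\Phi_V)\ge c\sqrt t\,w(V)-CtD.\]
\end{lemma}
\begin{proof}
Write $V_t=V+Z+R$, where
\[Z=P_VW_t,\qquad R=\int_0^t(P_{V_s}-P_V)\,dW_s-\frac p2\int_0^tV_s\,ds.\]
By \eqref{eq:sde}, $\E V_s=e^{-ps/2}V$, so $\E\|V_s-V\|_F^2\le pd_1s$ and $\E\|P_{V_s}-P_V\|_F^2\le4pd_1s$. The It\^o isometry gives
\[\E\|R\|_F\le\sqrt{2p}\,d_1t+\tfrac12p\sqrt{d_1}\,t\le2t\sqrt{pd_1D}\le2tD\sqrt m.\]
Also $\E\|Z\|^2\le CtD$. Now expand
\[\Phi_{V_t}-\Phi_V=\Lambda_V(W_t)+\Phi_Z+\Phi_{R,V_t}+\Phi_{V+Z,R}.\]
By (a), the last three terms have total seminorm at most $\|Z\|^2+(2+\|Z\|)\|R\|_F/\sqrt m$. By Markov's inequality this is at most $CtD$ with probability $0.99$. Since $W_t/\sqrt t$ is Gaussian, Fact~\ref{fact:small} gives $N(\Lambda_V(W_t))\ge c\sqrt t\,w(V)$ with probability $0.99$.
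\end{proof}

\section{Instantiation}

We now find hard seminorms that are dominated by $\|\cdot\|_{(k)}$. Two kinds are needed.
\begin{itemize}
\item Let $\mu$ be a distribution on matrices $A\in\CC^{d_1\times k}$ with $A^\dag A=I/k$ and $\E AA^\dag=I/d_1$, for example the unitarily invariant one. Put $N_\mu(\Psi)=\E_{A\sim\mu}\|\Psi[A,A]\|_1$.
\item Put $N_m(\Psi)=\sup\sum_j\|\Psi[A_j,B_j]\|_1$. The supremum is over finite families in $\CC^{d_1\times k}$ such that $\sum_jA_jA_j^\dag$ and $\sum_jB_jB_j^\dag$ both have trace at most $1$ and operator norm at most $1/m$.
\end{itemize}
By \eqref{eq:basic} and the Cauchy--Schwarz inequality, both satisfy condition (a) of Definition~\ref{def:hard}. By \eqref{eq:equiv}, both are at most $2\|\cdot\|_{(k)}$. It remains to verify condition (b), which we do in three parameter ranges.

Split $\Hout=\calH_0\oplus\calH_1$, with projectors $\Pi_0,\Pi_1$ and dimensions $h_0=\lceil d_2/2\rceil$ and $h_1=\lfloor d_2/2\rfloor\ge d_2/3$. If $D\ge2d_1$, there are isometries $V$ with image in $\calH_0\otimes\Hanc$. For such $V$ we have $\Pi_1\Lambda_V(G)(\cdot)\Pi_0=\Phi_{G_1,V}$, where $G_1=(\Pi_1\otimes I)G$. Compression does not increase the trace norm, so for both seminorms
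\begin{equation}\label{eq:block}
w(V)\ge\E N(\Phi_{G_1,V}).
\end{equation}

\begin{lemma}\label{lem:I}
If $D\ge2d_1$ and $r\le kd_2$, then $N_\mu$ is $c$-hard.
\end{lemma}
\begin{proof}
Let $V$ be a Haar random isometry into $\calH_0\otimes\Hanc$. Fix $A$ with $A^\dag A=I/k$, and put $\ell=kh_1\ge r/3$. Reshape $\kett{G_1A}$ and $\kett{VA}$ into matrices with columns indexed by $\Hanc$. This gives $\Phi_{G_1,V}[A,A]=X/\sqrt k$ with $X=\Gamma Y^\dag$, where $\Gamma$ is an $\ell\times r$ Gaussian matrix independent of $Y$. The matrix $\Sigma=Y^\dag Y$ is the transpose of $\tr_{\calH_0}\Pi/k$, for a Haar random rank-$k$ projector $\Pi$ on $\calH_0\otimes\Hanc$.

By Fact~\ref{fact:haar}, $\E\tr\Sigma^2\le1/r+1/(kh_0)\le3/r$. Wick's formula gives
\[\E\tr|X|^2=\ell,\qquad\E\tr|X|^4=\ell+\ell^2\E\tr\Sigma^2\le6\ell^2/r.\]
By H\"older's inequality, $(\E\|X\|_1)^2\ge(\E\tr|X|^2)^3/\E\tr|X|^4\ge\ell r/6$. Averaging over $A\sim\mu$ and using \eqref{eq:block} gives $\E_Vw(V)\ge\sqrt{h_1r/6}\ge\sqrt{D/18}$. Some $V$ attains at least this mean.
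\end{proof}

In the second range, the base isometry sends much of the input into a few output dimensions, and the test inputs depend on the perturbation.

\begin{lemma}\label{lem:II}
If $r\le d_1$ and $2d_1\le D\le kd_1$, then $N_m$ is $c$-hard.
\end{lemma}
\begin{proof}
Here $m=d_1$. Put $s=\lfloor d_1/r\rfloor$ and $\ell=\lfloor h_1/s\rfloor$. Then
\[d_1/2\le sr\le d_1,\qquad1\le s\le h_1,\qquad1\le\ell\le D/d_1\le k,\qquad s\ell\ge h_1/2\ge d_2/6.\]
Choose $\CC^s\subseteq\calH_0$ and an isometry $V$ into $\calH_0\otimes\Hanc$ whose image contains $\CC^s\otimes\Hanc$. Identify a subspace of $\calH_1$ with $\CC^s\otimes\CC^\ell$. The component of $G_1\ket j$ in $\CC^s\otimes\CC^\ell\otimes\Hanc$ is a Gaussian tensor. Write it both as an $s\ell\times r$ matrix $\Gamma_j$ and as a map $F_j:\CC^\ell\to\CC^s\otimes\Hanc$. Then $F=(F_1\ \cdots\ F_{d_1})$ is an $sr\times\ell d_1$ Gaussian matrix. For $1\le j\le d_1$, set
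\[A_j=\frac{\ket j\bra1}{\sqrt{d_1}},\qquad B_j=\frac{V^\dag F_j}{\sqrt{d_1}\,\|F\|},\]
where $B_j$ is padded with zero columns. Both $\sum_jA_jA_j^\dag$ and $\sum_jB_jB_j^\dag$ are $\sqsubseteq I/d_1$, so this family is allowed.

Since $VV^\dag F_j=F_j$, the matrix $\Phi_{G_1,V}[A_j,B_j]$ has the submatrix $\Gamma_j\Gamma_j^\dag/(d_1\|F\|)$. Its trace norm is $\|F_j\|_F^2/(d_1\|F\|)$. By \eqref{eq:block} and Fact~\ref{fact:gauss},
\[w(V)\ge\frac1{d_1}\E\frac{\|F\|_F^2}{\|F\|}\ge c\,\frac{sr\ell}{\sqrt{\ell d_1}}\ge c\sqrt{sr\ell}\ge c\sqrt D.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:III}
If $d_1<D\le2d_1$, then $N_m$ is $c$-hard for every $k\ge1$.
\end{lemma}
\begin{proof}
Here $m=p\le D/2$. Put $\ell=\min\{p,rh_1\}\ge2p/3$. Take orthonormal vectors $e_1,\dots,e_\ell\in\calH_0\otimes\Hanc$ and $e_1',\dots,e_\ell'\in\calH_1\otimes\Hanc$. As $\ell\le p\le d_1$, there is an isometry with $V\ket i=(e_i+e_i')/\sqrt2$ for $i\le\ell$ whose image is orthogonal to every $z_i=(e_i-e_i')/\sqrt2$.

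Let $O=\Pi_0-\Pi_1$ and $X=V^\dag(O\otimes I)P_VG$. For all $a,b\in\Hin$,
\[\tr\big(O\,\Lambda_V(G)(\ket a\bra b)\big)=\bra b(X+X^\dag)\ket a.\]
Let $s_\ell$ denote the sum of the $\ell$ largest singular values, which is a norm. Take $A_j=\ket{a_j}\bra1/\sqrt p$ and $B_j=\ket{b_j}\bra1/\sqrt p$, where $a_j,b_j$ are the leading $\ell$ right and left singular vectors of $X+X^\dag$. This shows $N_m(\Lambda_V(G))\ge s_\ell(X+X^\dag)/p$.

Since $\mathrm iG$ has the law of $G$, we have $\E s_\ell(X+X^\dag)=\E s_\ell(X-X^\dag)$. By the triangle inequality, both are at least $\E s_\ell(X)$. The first $\ell$ rows of $X$ are $z_i^\dag G$, and they form an $\ell\times d_1$ Gaussian matrix $\Gamma$. Thus $s_\ell(X)\ge\|\Gamma\|_1\ge\|\Gamma\|_F^2/\|\Gamma\|$. Fact~\ref{fact:gauss} gives $w(V)\ge c\ell\sqrt{d_1}/p\ge c\sqrt D$.
\end{proof}

Lemma~\ref{lem:I} and Theorem~\ref{thm:hard} prove Theorem~\ref{thm:avg}. For the main lower bound we apply the three lemmas at suitable smaller ranks.

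\begin{theorem}\label{thm:lower}
Suppose $rd_2>d_1$ and $1\le k\le d_1$. A general tester that learns every channel of Kraus rank at most $r$ to error $\eps$ in $\|\cdot\|_{(k)}$, with probability at least $2/3$, makes $n=\Omega(d_1D_k/\eps^2)$ queries.
\end{theorem}
\begin{proof}
Put $\lambda=n\eps^2/d_1$. The tester also learns channels of Kraus rank at most $r'$, for each $r'\le r$. So Theorem~\ref{thm:hard} gives $\lambda\ge cr'd_2$ whenever one of the three lemmas applies with $r'$ in place of $r$. If $D\le2d_1$, Lemma~\ref{lem:III} finishes the proof. Assume $D>2d_1$, and put
\[x_1=\min\{D,kd_2^2\},\qquad x_2=\min\{D,kd_1,d_1d_2\}.\]
Since $D_k\le x_1+x_2$, it suffices to show $\lambda\ge cx_1$ and $\lambda\ge cx_2$.

If $x_1\ge2d_1$, apply Lemma~\ref{lem:I} with $r'=\min\{r,kd_2\}$. Otherwise $2d_2\le kd_2^2<2d_1$, and Lemma~\ref{lem:III} applies with $r'=\lfloor d_1/d_2\rfloor+1$. In both cases $\lambda\ge c\max\{x_1,d_1\}$.

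As $x_1\ge d_2$, this also gives $\lambda\ge cx_2$ unless $x_2\ge\max\{4d_1,d_2\}$. In that case $r'=\lfloor x_2/d_2\rfloor$ satisfies $r'\le\min\{r,d_1\}$ and $2d_1\le x_2/2\le r'd_2\le kd_1$. Lemma~\ref{lem:II} then gives $\lambda\ge cx_2$.
\end{proof}

\section{Upper bound}

\subsection{The estimator and its error}
We use the random purification channel \cite{TWZ25,PSTW25}. For every state $\rho$ of rank at most $r$, it maps $\rho^{\otimes n}$ to the average of $(\ket v\bra v)^{\otimes n}$ over uniformly random purifications $v$ of $\rho$ with an $r$-dimensional purifying system.

\begin{theorem}\label{thm:upper}
From $n$ parallel queries to a channel $\calE$ of Kraus rank at most $r$, one can compute a linear map $\Psi$ such that, for every $1\le k\le d_1$,
\[\E\|\Psi-\calE\|_{(k)}\le C\sqrt{\frac{d_1D_k}n}+C\,\frac{d_1\sqrt{DD_k}}n.\]
Consequently $Q_k=O(d_1D_k/\eps^2+d_1\sqrt{DD_k}/\eps)$.
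\end{theorem}
\begin{proof}
Prepare $n$ copies of $C_\calE/d_1$ and apply the random purification channel. Each purification has the form $v=\kett V/\sqrt{d_1}$, where $V$ is an isometry with $\Phi_V=\calE$. We condition on $V$.

Let $M=d_1D$. Measure with Hayashi's POVM $\binom{n+M-1}n(\ket u\bra u)^{\otimes n}du$ on the symmetric subspace, where $u$ ranges over unit vectors in $\CC^M$. Draw $R\sim\mathrm{Gamma}(n+M,1)$ independently, define $X$ by $\kett X=\sqrt R\,u$, and output
\[\Psi=\frac{d_1}n\big(\Phi_X-\E\Phi_G\big),\qquad\text{where }(\E\Phi_G)(\rho)=r\tr(\rho)I.\]

In polar coordinates one sees that $x=\kett X$ has density $|\langle v|x\rangle|^{2n}/n!$ with respect to the Gaussian measure. So its component orthogonal to $v$ is Gaussian and independent of $\zeta=\langle v|x\rangle$, and $|\zeta|^2\sim\mathrm{Gamma}(n+1,1)$. Add and subtract $\zeta'v$, where $\zeta'$ is an independent Gaussian scalar. This gives $X=\alpha V/\sqrt{d_1}+G$, with $G$ Gaussian and $\alpha=\zeta-\zeta'$. We have $\E|\alpha|^2=n+2$ and $\E\big||\alpha|^2-n\big|\le C\sqrt n$, and
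\[\Psi-\calE=\Big(\frac{|\alpha|^2}n-1\Big)\calE+\frac{\sqrt{d_1}}n\big(\alpha\Phi_{V,G}+\bar\alpha\Phi_{G,V}\big)+\frac{d_1}n\big(\Phi_G-\E\Phi_G\big).\]

The first term has expected norm at most $C/\sqrt n$. For the second, $\tn{\Phi_{V,G}}=\tn{\Phi_{G,V}}$ is a $1$-Lipschitz function of $G$. Its second moment is at most $CD_k$ by Lemma~\ref{lem:width} and Fact~\ref{fact:gauss}. By the Cauchy--Schwarz inequality, this term contributes at most $C\sqrt{d_1D_k/n}$.

For the third term, let $G'$ be an independent copy of $G$. The matrices $G_\pm=(G\pm G')/\sqrt2$ are independent Gaussians, and $\Phi_G-\Phi_{G'}=\Phi_{G_+,G_-}+\Phi_{G_-,G_+}$. Use Jensen's inequality, and then Lemma~\ref{lem:width} with the contraction $G_-/\|G_-\|$:
\[\E\tn{\Phi_G-\E\Phi_G}\le2\E\tn{\Phi_{G_+,G_-}}\le C\sqrt{D_k}\,\E\|G_-\|\le C\sqrt{DD_k}.\]
This proves the error bound. The bound on $Q_k$ follows from Markov's inequality. Replacing $\Psi$ by a nearest channel at most doubles the error.
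\end{proof}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:width}
Let $V:\Hin\to\Hout\otimes\Hanc$ satisfy $\|V\|\le1$, and let $G$ be a Gaussian matrix of the same shape. Then $\E\tn{\Phi_{G,V}}\le C\sqrt{D_k}$.
\end{lemma}
\begin{proof}
The bound $C\sqrt D$ follows from $\tn{\Phi_{G,V}}\le\|G\|$. It remains to prove the bound $C\sqrt K$, where $K=kd_2^2+d_1\min\{k,d_2\}$. We will reveal a noisy version of the maximizer, one Schmidt vector at a time, and show that each step carries only $O(K)$ information about $G$.

\smallskip\noindent\textit{Step 1: fixing the Schmidt coefficients.}
By \eqref{eq:basic} and trace norm duality, $\tn{\Phi_{G,V}}$ is the maximum of $\re\bbra{GA}O\kett{VB}$ over $\|A\|_F,\|B\|_F\le1$ and contractions $O$ on $\Hout\otimes\Href$. We suppress the identity on $\Hanc$. After absorbing a unitary on $\Href$ into $O$, we can write $A=\sum_{i=1}^ka_i\ket{u_i}\bra i$, with orthonormal $u_i$ and $a_1\ge\dots\ge a_k\ge0$. The maps $O_i=(I\otimes\bra i)O$ satisfy $\sum_iO_i^\dag O_i\sqsubseteq I$ and $\|O_i\|_F^2\le d_2$. Thus $\tn{\Phi_{G,V}}=\max_aF_a(G)$, where
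\[F_a(G)=\max_{u,O,B}\ \re\sum_{i=1}^ka_i\bra{Gu_i}O_i\kett{VB}.\]
The phases of the $u_i$ are free, so $F_a$ is nondecreasing in each $a_i$. Round each $a_i$ up to a multiple of $1/\sqrt k$. The rounded vectors are nonincreasing and satisfy $\|a\|_2\le2$, and there are at most $\binom{3k}k\le8^k$ of them. Each $F_a$ is $2$-Lipschitz in $G$. By Fact~\ref{fact:gauss},
\[\E\tn{\Phi_{G,V}}\le\max_a\E F_a+C\sqrt k.\]
From now on we fix one rounded vector $a$.

\smallskip\noindent\textit{Step 2: adding noise.}
Let $(u,O,B)$ be a maximizer for $F_a(G)$, chosen measurably in $G$. With independent Gaussian $\xi_i$ and $\Xi_i$, and with $\sigma=c/\sqrt{d_1}$ from Lemma~\ref{lem:gs}, put
\[v_i=u_i+\sigma\xi_i,\qquad\widetilde O_i=O_i+\Xi_i/\sqrt{kd_2},\qquad\theta_i=(v_i,\widetilde O_i).\]
Let $\tilde u_1,\dots,\tilde u_k$ be the Gram--Schmidt orthonormalization of $v_1,\dots,v_k$. Define the vectors $g_i=G\tilde u_i$ and the linear maps $L_i:B'\mapsto\widetilde O_i\kett{VB'}$ on $\CC^{d_1\times k}$. Given $G$, the vector $\tilde u_i$ and the matrix $\widetilde O_i$ are independent. By Lemma~\ref{lem:gs}, there are deterministic numbers $b_i$ with $|b_i|\le2a_i$ such that
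\begin{equation}\label{eq:unbiased}
\E F_a=\re\E\sum_ib_i\langle g_i,L_iB\rangle.
\end{equation}
Since $\E[\widetilde O_i^\dag\widetilde O_i\mid G]=O_i^\dag O_i+I/k$, we have
\begin{equation}\label{eq:L}
\sum_i\E\|L_iB\|^2\le2,\qquad\E\|L_i\|_F^2=\E\tr\big(\widetilde O_i^\dag\widetilde O_i(\Phi_V(I)\otimes I_k)\big)\le2d_1\min\{k,d_2\}.
\end{equation}
The last inequality uses $\tr\Phi_V(I)\le d_1$ and $\|\tr_{\mathrm{ref}}O_i^\dag O_i\|\le\min\{k,d_2\}$.

\smallskip\noindent\textit{Step 3: bounding the information.}
Compare the law of $\theta_{\le j}=(\theta_1,\dots,\theta_j)$ given $G$ with the law of the noise alone. This bounds the mutual information:
\[I(G;\theta_{\le j})\le\sum_{i\le j}\E\big(\sigma^{-2}\|u_i\|^2+kd_2\|O_i\|_F^2\big)\le CKj.\]
Let $\gamma$ be the Gaussian measure on $\Hout\otimes\Hanc$. Let $\mathcal F_i$ be the $\sigma$-algebra generated by $(\theta_{\le i},g_{<i})$, and put $\delta_i=\E\KL(\mathrm{law}(g_i\mid\mathcal F_i)\,\|\,\gamma)$. The orthonormal vectors $\tilde u_1,\dots,\tilde u_j$ are determined by $\theta_{\le j}$. So for fixed $\theta_{\le j}$, the map $G\mapsto g_{\le j}$ sends the Gaussian measure to $\gamma^{\otimes j}$. Convexity, the chain rule and data processing give, in this order,
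\begin{align*}
\sum_{i\le j}\delta_i&\le\sum_{i\le j}\E\KL\big(\mathrm{law}(g_i\mid\theta_{\le j},g_{<i})\,\|\,\gamma\big)\\
&=\E\KL\big(\mathrm{law}(g_{\le j}\mid\theta_{\le j})\,\|\,\gamma^{\otimes j}\big)\le I(G;\theta_{\le j})\le CKj.
\end{align*}
As $a_i^2$ is nonincreasing, summation by parts yields
\begin{equation}\label{eq:delta}
\sum_ia_i^2\delta_i\le CK\sum_ia_i^2\le4CK.
\end{equation}

\smallskip\noindent\textit{Step 4: passing to fresh Gaussians.}
Apply Fact~\ref{fact:T2} conditionally on $\mathcal F_i$. It gives a function $g_i'$ of $(\theta_{\le i},g_{\le i})$ whose law given $\mathcal F_i$ is $\gamma$, with $\E\|g_i-g_i'\|^2\le2\delta_i$. The map $L_i$ and all $L_j^\dag g_j'$ with $j<i$ are $\mathcal F_i$-measurable. Hence the vectors $L_i^\dag g_i'$ are martingale differences, and $\E\|L_i^\dag g_i'\|_F^2=\E\|L_i\|_F^2$. Substitute $g_i=g_i'+(g_i-g_i')$ in \eqref{eq:unbiased} and use $\|B\|_F\le1$:
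\begin{align*}
\E F_a&\le\E\Big\|\sum_i\bar b_iL_i^\dag g_i'\Big\|_F+\E\sum_i|b_i|\,\|g_i-g_i'\|\,\|L_iB\|\\
&\le\Big(4\sum_ia_i^2\E\|L_i\|_F^2\Big)^{1/2}+\Big(8\sum_ia_i^2\delta_i\Big)^{1/2}\Big(\sum_i\E\|L_iB\|^2\Big)^{1/2}.
\end{align*}
By \eqref{eq:L} and \eqref{eq:delta}, this is at most $C\sqrt K$.
\end{proof}

\begin{lemma}\label{lem:gs}
Let $u_1,\dots,u_k\in\CC^{d_1}$ be orthonormal, let $\xi_i$ be independent Gaussian vectors, and let $\sigma=c/\sqrt{d_1}$ with $c$ small enough. The Gram--Schmidt vectors $\tilde u_i$ of $v_i=u_i+\sigma\xi_i$ satisfy $\E\tilde u_i=\beta_iu_i$, where $|\beta_i|\ge1/2$ and $\beta_i$ does not depend on $u_1,\dots,u_k$.
\end{lemma}
\begin{proof}
Let $U=2u_iu_i^\dag-I$. The tuple $(-Uv_1,\dots,-Uv_{i-1},Uv_i)$ has the same law as $(v_1,\dots,v_i)$, and its last Gram--Schmidt vector is $U\tilde u_i$. So $\E\tilde u_i$ is fixed by $U$ and equals some $\beta_iu_i$. By unitary invariance, $\beta_i$ does not depend on the frame.

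Put $\eta=\sigma\|(\xi_1\ \cdots\ \xi_k)\|$, and suppose first that $\eta\le1/2$. A unit vector $x=\sum_{j<i}z_jv_j$ has $\|z\|\le2$, so $|\langle u_i,x\rangle|\le2\eta$. The projection of $v_i$ orthogonal to $v_1,\dots,v_{i-1}$ is therefore within $3\eta$ of $u_i$. Normalizing gives $\|\tilde u_i-u_i\|\le6\eta$. This inequality is trivial for $\eta>1/2$. Hence $|\beta_i-1|\le6\E\eta\le1/2$ for small $c$.
\end{proof}

\section{Auxiliary facts}

\begin{fact}[See \cite{Ver18}]\label{fact:gauss}
An $a\times b$ Gaussian matrix satisfies $\E\|G\|^2\le C(a+b)$ and $\E\|G\|_F\ge c\sqrt{ab}$. By the Cauchy--Schwarz inequality, it follows that $\E(\|G\|_F^2/\|G\|)\ge c\,ab/\sqrt{a+b}$. If $F_1,\dots,F_M$ are real functions of $G$ that are $L$-Lipschitz in Frobenius norm, then $\operatorname{Var}F_i\le L^2$ and $\E\max_iF_i\le\max_i\E F_i+CL\sqrt{\log M}$.
\end{fact}

\begin{fact}\label{fact:small}
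For a real seminorm $F$ and Gaussian $G$, we have $\Pr[F(G)\ge c\E F(G)]\ge0.99$.
\end{fact}
\begin{proof}
Let $L=\max_{\|X\|_F=1}F(X)$. If $L\le\E F/20$, Chebyshev's inequality gives $F\ge\E F/2$ with probability $0.99$. Otherwise, by duality there is $X_0$ with $\|X_0\|_F=1$ and $F(G)\ge L|\re\tr(X_0^\dag G)|$. The claim follows because $\re\tr(X_0^\dag G)$ is a real Gaussian of variance $1/2$.
\end{proof}

\begin{fact}[\cite{Tal96}]\label{fact:T2}
Let $\gamma$ be the Gaussian measure on $\CC^M$, and suppose $\KL(\nu\|\gamma)<\infty$. The increasing triangular (Knothe) map $\mathsf T$ that sends $\nu$ to $\gamma$ satisfies $\int\|x-\mathsf T(x)\|^2d\nu\le2\KL(\nu\|\gamma)$. This map is defined by conditional distribution functions, so it depends measurably on $\nu$.
\end{fact}

\begin{fact}\label{fact:haar}
For a Haar random rank-$k$ projector $\Pi$ on $\CC^h\otimes\CC^r$, the state $\Sigma=\tr_{\CC^h}\Pi/k$ satisfies $\E\tr\Sigma^2\le1/r+1/(kh)$.
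\end{fact}
\begin{proof}
We may assume $M=hr\ge2$. By Schur--Weyl duality, $\E\Pi\otimes\Pi=\alpha I+\beta\,\mathrm{SWAP}$, where
\[\alpha=\frac{k(kM-1)}{M(M^2-1)}\le\frac{k^2}{M^2},\qquad\beta=\frac{k(M-k)}{M(M^2-1)}\le\frac k{M^2}.\]
Taking the trace against the swap of the two copies of $\CC^r$ gives $k^2\E\tr\Sigma^2=\alpha h^2r+\beta hr^2$.
\end{proof}

\appendix
\section{The boundary regime}\label{app}

When $rd_2=d_1$ there are no horizontal directions, so Section~\ref{sec:hard} does not apply. We use small rotations as in \cite{HKOT23,CGO26}, together with the polynomial method as in \cite{GMZ25}. The rotations are chosen to be visible without a reference system.

\begin{theorem}
If $rd_2=d_1$, then $Q_k=\Theta(d_1^2/\eps)$ for every $1\le k\le d_1$.
\end{theorem}
\begin{proof}
In this regime $O(d_1^2/\eps)$ queries suffice in diamond norm \cite[Theorem 1.3]{HLY26}. It remains to bound $Q_1$ from below.

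Identify $\Hin$ with $\Hout\otimes\Hanc$, and put $\ell=rh_1\ge d_1/3$. Let $S_1=\calH_1\otimes\Hanc$, and choose an $\ell$-dimensional subspace $S_0\subseteq\calH_0\otimes\Hanc$. For $U\in\mathbb U_\ell$, let $V_U$ act on $S_0\oplus S_1$ as
\[\begin{pmatrix}\cos\phi\,I&-\sin\phi\,U^\dag\\ \sin\phi\,U&\cos\phi\,I\end{pmatrix},\]
and as the identity on the orthogonal complement. With $O=(\Pi_0-\Pi_1)\otimes I$, we have
\[\|\Phi_{V_U}-\Phi_{V_{U'}}\|_{(1)}\ge\|V_U^\dag OV_U-V_{U'}^\dag OV_{U'}\|=\sin(2\phi)\,\|U-U'\|.\]
The group $\mathbb U_\ell$ contains $(c/\delta)^{\ell^2}$ points that are $\delta$-separated in operator norm \cite{Sza98}. Take $2^{20\ell^2}$ points with constant separation, and take $\phi=C\eps$. A tomography algorithm then identifies $U$ among these points with probability at least $2/3$.

Purify the algorithm. Its state $\psi_U$ before the final POVM $\{M_U\}$ is a vector-valued polynomial in the $2\ell^2$ entries of $U$ and $\bar U$. If both off-diagonal blocks are multiplied by a number $z$ with $|z|=2$, each query has norm at most $1+2\phi$. By Cauchy's estimate, the homogeneous part of $\psi_U$ of degree $j$ has norm at most $2^{-j}e^{2n\phi}$.

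Truncate at degree $J=\lceil3n\phi\rceil+4$. Every $\psi_U$ is then within $1/16$ of one fixed subspace, of dimension at most $\binom{2\ell^2+J}J\le2^{2\ell^2+J}$. If $\Pi$ projects onto this subspace, then
\[\tr(\Pi M_U)\ge\|M_U^{1/2}\Pi\psi_U\|^2\ge\big(\sqrt{2/3}-1/16\big)^2\ge1/2.\]
Summing over $U$ gives $2^{20\ell^2-1}\le2^{2\ell^2+J}$. Thus $J\ge17\ell^2$, and $n\ge4\ell^2/\phi=\Omega(d_1^2/\eps)$.
\end{proof}

\end{document}
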